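\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Epistemic State Abstraction without Compounding Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epistemic state abstraction maps the posterior of a Bayes-Adaptive Markov Decision Process (BAMDP) to one of finitely many values. For $K$ candidate environments and horizon $H$, Arumugam and Singh bound the performance loss due to a $\delta$-cover of the simplex by $O(\delta H^3)$, and standard Lipschitz arguments give $O(\delta H^2)$. We show that the errors of individual decisions need not add up. An explicit dithered grid with at most $(17/\delta)^{K-1}$ cells supports a policy with loss $O(K\delta H\log(H/\delta))$ in every BAMDP. For fixed $K$, no abstraction of this size can improve the guarantee by more than the logarithmic factor. An arbitrary $\delta$-cover, used without dithering, supports loss $O(\delta H^{3/2}\sqrt{K\log(H/\delta)})$. The bounds do not depend on the numbers of states and actions, and they hold even when the agent never resolves its uncertainty.
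\end{abstract}

\section{Introduction}

A Bayes-optimal agent selects actions from its physical state and its posterior over environments, or \emph{epistemic state} \citep{duff2002}. Since posteriors form a continuum, it is natural to ask how finely the agent must distinguish them. \citet{arumugam2022} study this question for $K$ candidate environments. They project the simplex onto a $\delta$-cover in total variation, solve the induced abstract BAMDP, and bound the loss of the resulting greedy policy by $4\delta(H-1)H^2$ (their Proposition 3, at the first timestep).

A familiar argument saves one factor of $H$. Misreading the posterior by $\delta$ costs $O(\delta H)$ in one decision, and there are $H$ decisions. To our knowledge, the resulting $O(\delta H^2)$ is the best worst-case guarantee available for acting on such an abstraction. In this work we show that all $H$ decisions together need cost only a factor $O(K\log(H/\delta))$ more than a single one.

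First, we prove that every BAMDP has a near-optimal policy that varies slowly with the posterior. The proof charges lost value to the growth of a conditional entropy. Because the unknown environment never changes, transitions cannot lower this entropy, and its total growth is only logarithmic in $H$. Second, we show that an agent can reproduce the smooth policy \emph{exactly} while seeing only a grid cell and one dithered bit per coordinate of the posterior. Finally, we prove a lower bound for all abstractions of a given size. Table~\ref{tab:rates} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Loss at resolution $\delta$ & Size for loss $\eps H$\\
\midrule
\citet{arumugam2022} & $O(\delta H^3)$ & $O(H^2/\eps)^{K-1}$\\
Lipschitz argument (Proposition~\ref{prop:naive}) & $O(\delta H^2)$ & $O(H/\eps)^{K-1}$\\
Any cover (Theorem~\ref{thm:cover}) & $\widetilde O(\delta H^{3/2})$ & $\widetilde O(\sqrt H/\eps)^{K-1}$\\
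Dithered grid (Theorem~\ref{thm:main}) & $O(\delta H\log(H/\delta))$ & $O(\log(H/\eps)/\eps)^{K-1}$\\
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(\delta H)$ & $\Omega(1/\eps)^{K-1}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for fixed $K$. Resolution $\delta$ corresponds to $\Theta(\delta^{-(K-1)})$ abstract epistemic states.}
\label{tab:rates}
\end{table}

\section{Problem Formulation}

We write $[n]=\{1,\dots,n\}$ and let $\Delta(\mc{Z})$ be the set of distributions on $\mc{Z}$. The norm $\|\cdot\|$ is total variation, $|\cdot|$ is the $\ell_1$ norm of a vector, and $\bH$ is Shannon entropy. Logarithms are natural unless marked otherwise. With $\osc(\lambda)=\max_i\lambda_i-\min_i\lambda_i$, any distributions $p,q$ satisfy $|\ip{\lambda,p-q}|\le\osc(\lambda)\|p-q\|$.

\subsection{Bayes-Adaptive Markov Decision Processes}

There are finite sets of states $\mc{S}$ and actions $\mc{A}$, a known reward function $\mc{R}:\mc{S}\times\mc{A}\to[0,1]$, and a horizon $H$. Transitions follow $\mc{T}_\theta(\cdot\mid s,a)$ for a hidden parameter $\theta\in\Theta$ that is drawn once. We adopt the structural assumption of \citet{arumugam2022}.

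\begin{assumption}
The candidate transition functions are known, and $\Theta=[K]$ with $2\le K<\infty$.
\end{assumption}

Put $d=K-1$. At timestep $h$ the agent occupies a hyperstate $(s_h,p_h)$, where $p_h\in\Delta(\Theta)$ is the exact posterior. The initial hyperstate has a finitely supported law, and $\theta\sim p_1$. A single prior is the usual special case. Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^\star$ be its maximum over all history-dependent policies. The \emph{loss} of $\pi$ is $J^\star-J(\pi)$. Values from a hyperstate $x$ at timestep $h$ are written $V_h^\pi(x)$ and $V_h^\star(x)$.

\subsection{Abstract Policies}

An \emph{abstraction of size $N$} is a map $\phi$ on $\Delta(\Theta)$ that takes at most $N$ values. It does not see the physical state. It has \emph{radius} $\delta$ if its values lie in $\Delta(\Theta)$ and $\|\phi(p)-p\|\le\delta$ for every $p$. Projection onto a $\delta$-cover is an example. A \emph{soft} abstraction draws one of $N$ values from a distribution determined by $p$, afresh at each use.

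Given abstractions $\phi_1,\dots,\phi_H$, an \emph{abstract policy} chooses its action, possibly at random, from $(h,s_h,\phi_h(p_h))$ alone. As in \citet{arumugam2022}, the posterior is updated exactly. Their greedy policy also uses the exact posterior in a one-step lookahead, which an abstract policy may not do. Throughout, $0<\delta\le1/6$.

\section{Related Work}

Classical guarantees for state aggregation bound the error of one Bellman backup and sum it over the effective horizon \citep{whitt1978,tsitsiklis1996,abel2016}. \citet{vanroy2006} saves a horizon factor by weighting states with an invariant distribution, which is analogous to passing from $\delta H^3$ to $\delta H^2$ here. Related analyses for partially observable MDPs cover point-based planning \citep{pineau2006,hsu2007}, belief quantization and aggregation \citep{saldi2017,li2025}, and approximate information states \citep{subramanian2022}. \citet{zhu2026} use belief covers for offline evaluation and assume that the policy is Lipschitz in the belief. For BAMDPs, our Proposition~\ref{prop:gibbs} supplies a near-optimal policy with a small Lipschitz constant.

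The model is also known as a multi-environment MDP with a prior. \citet{bordais2026} exploit the decrease of the expected entropy of $\theta$ to approximate its value for parity objectives. We use a different entropy, that of a discretized posterior \emph{given} $\theta$ and the agent's plan. \citet{kutay2026} derive lower bounds for finite-memory controllers from Fano's inequality. Our lower bound also rests on that inequality, applied at many scales at once.

Our policy comes from a step of the iteration of \citet{blahut1972} and \citet{arimoto1972}. Similar logit rules with an endogenous default arise in dynamic rational inattention \citep{steiner2017} and in control with information costs \citep{tanaka2017}. Those works put the cost of information into the objective, whereas we bound the loss of unregularized reward. Dithering is classical in quantization \citep{schuchman1964}, and soft aggregation is due to \citet{singh1995}. Simulating a function of unknown probabilities from random bits is the subject of Bernoulli factories \citep{keane1994,nacu2005}, including factories for softmax rules \citep{dughmi2017}. Proposition~\ref{prop:dither} is a construction in that spirit.

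\section{The Cost of Acting Smoothly}

We begin with the standard argument, then identify the structure it overlooks and use that structure to build a smooth policy. Pseudocode is in Appendix~\ref{app:alg} and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Naive Replanning}

A \emph{library} $\mc{M}$ consists of disjoint, finite, nonempty sets $\mc{M}_h(s)$ of \emph{plans}. A plan $m\in\mc{M}_h(s)$ has a first action $a(m)$ and, if $h<H$, a continuation $m[s']\in\mc{M}_{h+1}(s')$ for every $s'$. Its value vector is
\begin{equation}\label{eq:alpha}
\alpha_m(\theta)=\mc{R}(s,a(m))+\sum_{s'}\mc{T}_\theta(s'\mid s,a(m))\,\alpha_{m[s']}(\theta),
\end{equation}
with the sum omitted when $h=H$. Thus $\osc(\alpha_m)\le H-h$. Put $J_{\mc{M}}=\bE\max_{m\in\mc{M}_1(s_1)}\ip{\alpha_m,p_1}$. For the library of all decision trees, $V_h^\star(s,p)=\max_{m\in\mc{M}_h(s)}\ip{\alpha_m,p}$ \citep{smallwood1973}, so $J_{\mc{M}}=J^\star$.

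\begin{proposition}[Standard]\label{prop:naive}
Let $\phi$ have radius $\delta$. The abstract policy that plays the first action of a plan in $\mc{M}_h(s_h)$ maximizing $\ip{\alpha_m,\phi(p_h)}$ has value at least $J_{\mc{M}}-\delta H(H-1)$.
\end{proposition}

\subsection{An Additive Tag for the Posterior}

Proposition~\ref{prop:naive} does not exploit the fact that $\theta$ is constant. That fact makes each Bayes update a translation of the log-likelihood vector. Rounding the translations produces a summary of the history that is accurate, has small range, and is still updated by translation.

\begin{proposition}\label{prop:tag}
Let $\Lambda\ge2\log(K(H+1))$. There are integer vectors $Z_1,\dots,Z_H$ and a map $q$ into $\Delta(\Theta)$ such that, under every policy:
\begin{enumerate}
\item[(i)] $Z_1$ is a function of $p_1$, and $Z_{h+1}-Z_h$ is a function of $(s_h,a_h,s_{h+1})$;
\item[(ii)] $Z_h$ takes at most $(11\Lambda^3H^3)^K$ values;
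\item[(iii)] $\bE\|p_h-q(Z_h)\|\le1/(\Lambda^2H)$.
\end{enumerate}
\end{proposition}

We call $Z_h$ the \emph{tag}. It appears only in the analysis.

\subsection{Gibbs Replanning}

A \emph{$\Lambda$-Gibbs kernel} on a finite set has the form
\[
\gamma(m\mid p)=\exp\big(\ip{\lambda_m,p}-f(p)\big),\qquad f(p)=\log\sum_m e^{\ip{\lambda_m,p}},\qquad \osc(\lambda_m)\le\Lambda.
\]
A \emph{$\Lambda$-Gibbs policy} has one such kernel $\gamma_h(\cdot\mid s,\cdot)$ on a subset of each $\mc{M}_h(s)$. At every timestep it draws a plan from $\gamma_h(\cdot\mid s_h,p_h)$, plays its first action, and discards the plan. We write $\gamma\circ\psi$ for the policy that uses $\psi(p_h)$ in place of $p_h$.

\begin{proposition}\label{prop:gibbs}
Let $\Lambda\ge1$ and $\sigma\ge0$, and let $\psi:\Delta(\Theta)\to\Delta(\Theta)$ satisfy $\|\psi(p)-p\|\le\sigma$ for all $p$. For every library there is a $\Lambda$-Gibbs policy $\gamma$ with
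\[
J(\gamma\circ\psi)\ \ge\ J_{\mc{M}}-\frac{6KH\log(4\Lambda H)}{\Lambda}-\Lambda\sigma^2H^2.
\]
\end{proposition}

Algorithm~\ref{alg:gibbs} builds the kernels forward in time. Call the continuation of the previous timestep's plan the \emph{inherited} plan. The new kernel favors plans that have high value and are likely to have been inherited. Redrawing the plan can lose value by weakening its dependence on the posterior. We show that, up to small errors, any such loss is matched by a proportional increase in $\bH(Z_h\mid s_h,\text{plan},\theta)$. By Proposition~\ref{prop:tag}(i), transitions never decrease this entropy. By (ii), it is at most $O(K\log(\Lambda H))$, so all timesteps draw on one common budget.

\section{Epistemic State Abstraction}

\subsection{Arbitrary Covers}

Taking $\psi$ to be the abstraction and balancing the two error terms gives our first bound. It applies in particular to the abstraction of \citet{arumugam2022}.

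\begin{theorem}\label{thm:cover}
For every BAMDP and every abstraction $\phi$ of radius $\delta$, some deterministic abstract policy that uses $\phi$ at all timesteps has loss at most
\[
\min\Big\{\delta H^2,\ 10\,\delta H^{3/2}\sqrt{K\log(H/\delta)}\Big\}.
\]
\end{theorem}

\subsection{Dithering the Epistemic State Space}

The extra $\sqrt H$ comes from evaluating the kernel at the wrong point. We now remove this error. Let $n=\lceil d/\delta\rceil$. For $i\in[d]$, write $np(i)=k_i+y_i$ with $k_i$ an integer and $0\le y_i<1$. For a \emph{dither} $u\in[0,1]^d$, define
\[
\phi_u(p)=(k,b),\qquad b_i=\mathbf 1\{u_i<y_i\}.
\]
Since $\sum_ik_i\le n$ and $n+d\le3d/\delta$, the size of $\phi_u$ is at most $2^d\binom{n+d}{d}\le(17/\delta)^d$. Each cell has diameter at most $d/n\le\delta$, so naming each cell by one of its points gives an abstraction of radius $\delta$. This size is optimal up to the constant $17$. Indeed, in the first $d$ coordinates the simplex has volume $1/d!$ and a ball of radius $\delta$ has volume at most $(4\delta)^d/d!$.

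We also define a soft version that needs no shared dither. Let $r=\lceil\log_2(H/\delta)\rceil$ and $\phi_{\rm soft}(p)=(k,b)$, where now the $b_i\sim\mathrm{Binomial}(r,y_i)$ are independent. Its size is at most $(9(r+1)/\delta)^d$. Neither construction depends on the rewards, transitions or prior.

\begin{proposition}\label{prop:dither}
Let $\gamma$ be a $\Lambda$-Gibbs kernel with $\Lambda\le1/(6\delta)$. There are probability distributions $\widehat\gamma_u(\cdot\mid k,b)$ and $\widehat\gamma(\cdot\mid k,b)$ such that, for $u$ uniform on $[0,1]^d$ and every $p$,
\[
\bE\,\widehat\gamma_u(\cdot\mid\phi_u(p))=\gamma(\cdot\mid p),\qquad
\big\|\bE\,\widehat\gamma(\cdot\mid\phi_{\rm soft}(p))-\gamma(\cdot\mid p)\big\|\le\delta/H.
\]
\end{proposition}

Propositions~\ref{prop:gibbs} and~\ref{prop:dither} together give the main result.

\begin{theorem}\label{thm:main}
Let $B=36K\delta H\log(H/\delta)$. The following hold in every BAMDP.
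\begin{enumerate}
\item[(a)] For independent uniform dithers $u_1,\dots,u_H$, there is an abstract policy for $\phi_{u_1},\dots,\phi_{u_H}$ whose loss, averaged over the dithers, is at most $B$. In particular, some fixed dithers and some deterministic abstract policy have loss at most $B$.
\item[(b)] Some abstract policy that uses $\phi_{\rm soft}$ at all timesteps has loss at most $B$.
\end{enumerate}
\end{theorem}

The next bound places no restriction on the shape or diameter of the cells.

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $H\ge4$ and $N\ge1$, there is a BAMDP in which every abstract policy with abstractions of size $N$ has loss at least $2^{-22}HN^{-1/(K-1)}$. The abstractions may be soft, random, time-dependent and tailored to the BAMDP.
\end{theorem}

For $H\ge4$ and $0<\eps\le1$, let $N^\star$ be the least size that permits loss at most $\eps H$ in every BAMDP with parameters $K$ and $H$. Theorem~\ref{thm:lower} and Theorem~\ref{thm:main}(a) with $\delta=\eps/(200K\log(KH/\eps))$ give, for absolute constants $c,C>0$,
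\[
\Big(\frac{c}{\eps}\Big)^{K-1}\le N^\star\le\Big(\frac{CK\log(KH/\eps)}{\eps}\Big)^{K-1}.
\]

\subsection{Planning with the Abstraction}

The policies above can be found without enumerating decision trees.

\begin{proposition}\label{prop:compute}
A randomized algorithm finds abstract policies, possibly stochastic, that meet the bounds of Theorems~\ref{thm:cover} and~\ref{thm:main} in expectation. For an absolute constant $C$, it uses $\mathrm{poly}(|\mc{S}|,|\mc{A}|,K,H)\,(CH/\delta)^{2d}$ operations. Arithmetic, exponentials, logarithms, random draws and evaluations of the abstraction each count as one operation.
\end{proposition}

The bound of \citet{arumugam2022} is uniform over starting hyperstates. A single random draw before the episode gives our bounds the same property.

\begin{proposition}\label{prop:uniform}
In Theorems~\ref{thm:cover} and~\ref{thm:main}, the abstract policy $\pi$ can be drawn from a distribution that does not depend on the starting point, so that $\bE[V_h^\star(x)-V_h^\pi(x)]$ obeys the stated bound for every $h$ and $x$. In Theorem~\ref{thm:main}(a), this expectation includes the dithers.
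\end{proposition}

\section{Discussion \& Conclusion}

For fixed $K$, the best worst-case loss with $N$ abstract epistemic states is $HN^{-1/(K-1)}$, up to one logarithmic factor. A fixed loss per timestep therefore requires only polylogarithmically many abstract epistemic states in $H$. This holds whether or not the information horizon of \citet{arumugam2022} is finite.

The guarantees concern a new policy. We do not claim them for the policy obtained by solving the abstract BAMDP. They measure how much of the posterior a decision must consult, and they do not bound the memory used to update it. Offline planning still uses a finer cover and costs about as much as point-based value iteration at the same accuracy.

Two gaps remain. We do not know whether the factor $K\log(H/\delta)$ is needed. For a single deterministic cover used at all timesteps, the worst-case loss lies between $\delta H$ and $\delta H^{3/2}$, up to logarithms and factors of $K$, and we have not determined its order.

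\appendix

\section{Algorithms}\label{app:alg}

Algorithm~\ref{alg:gibbs} refers to the following process. The first inherited plan $m_1$ maximizes $\ip{\alpha_m,p_1}$ over $\mc{M}_1(s_1)$, with fixed tie-breaking. At timestep $h$,
\begin{equation}\label{eq:process}
m_h'\sim\gamma_h(\cdot\mid s_h,\psi(p_h)),\quad a_h=a(m_h'),\quad s_{h+1}\sim\mc{T}_\theta(\cdot\mid s_h,a_h),\quad m_{h+1}=m_h'[s_{h+1}].
\end{equation}
Let $P_h(\cdot\mid s,\theta)$ be the law of $m_h$ given $s_h=s$ and $\theta$, taken to be uniform when this event is null. It depends only on $\gamma_1,\dots,\gamma_{h-1}$. The deployed policy never consults $m_h$.

\begin{algorithm}[h]
\caption{Gibbs Replanning}\label{alg:gibbs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} BAMDP, library $\mc{M}$, map $\psi$, parameter $\Lambda\ge2\log(K(H+1))$
\STATE $\tau=2H/\Lambda$ and $\eta=1/(H+1)$
\FOR{$h=1,\dots,H$}
\STATE Let $\widehat P_h$ be $P_h$ or an estimate of it
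\FOR{$s\in\mc{S}$}
\STATE $\overline P(m)=K^{-1}\sum_\theta\widehat P_h(m\mid s,\theta)$; keep only plans with $\overline P(m)>0$
\STATE $g_h(m\mid s,\theta)=(1-\eta)\widehat P_h(m\mid s,\theta)+\eta\overline P(m)$
\STATE $\lambda_m(\theta)=\alpha_m(\theta)/\tau+\log g_h(m\mid s,\theta)$
\STATE $\gamma_h(m\mid s,p)\propto\exp\ip{\lambda_m,p}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:naive}}

Let $U_h(s,p)=\max_{m\in\mc{M}_h(s)}\ip{\alpha_m,p}$ and $U_{H+1}=0$. If $m$ is the plan selected at timestep $h$, then
\[
U_h(s_h,p_h)-2\delta(H-h)\le\ip{\alpha_m,p_h}\le\mc{R}(s_h,a_h)+\bE[U_{h+1}(s_{h+1},p_{h+1})\mid s_h,p_h].
\]
The first inequality uses the oscillation bound for two plans. The second uses \eqref{eq:alpha} and Bayes' rule. Take expectations and sum over $h$. \qed

\subsection{Proof of Proposition~\ref{prop:tag}}

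Put $\kappa=(2\Lambda H)^{-2}$ and $D=\lceil\kappa^{-1}\log(K/\kappa)\rceil$. For a nonzero $v\in[0,\infty)^K$ with largest entry $v_{\max}$, define
\[
z(v)_\theta=\min\big\{D,\lfloor\kappa^{-1}\log(v_{\max}/v_\theta)\rfloor\big\},\qquad \widetilde v_\theta=v_{\max}e^{-\kappa z(v)_\theta},
\]
where $z(v)_\theta=D$ if $v_\theta=0$. For $v=0$ set $z(v)=\widetilde v=0$. Then
\begin{equation}\label{eq:round}
v_\theta\le\widetilde v_\theta\le e^\kappa v_\theta+\kappa v_{\max}/K.
\end{equation}
Let $\mc{T}(s'\mid s,a)$ be the vector with entries $\mc{T}_\theta(s'\mid s,a)$, and set
\[
Z_h=z(p_1)+\sum_{j<h}z\big(\mc{T}(s_{j+1}\mid s_j,a_j)\big),\qquad q(Z)(\theta)\propto e^{-\kappa Z(\theta)}.
\]
Property (i) is immediate.

For (ii), note that $\Lambda>2$ and $\log(K/\kappa)=\log(KH^2)+2\log(2\Lambda)\le5\Lambda/2$. Each coordinate of $Z_h$ lies in $\{0,\dots,HD\}$, and $HD+1\le10\Lambda^3H^3+H+1\le11\Lambda^3H^3$.

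For (iii), use $\sum_{s'}\max_\theta\mc{T}_\theta(s'\mid s,a)\le K$ and \eqref{eq:round} to obtain
\begin{equation}\label{eq:mass}
\sum_{s'}\widetilde{\mc{T}}_\theta(s'\mid s,a)\le e^\kappa+\kappa\le e^{2\kappa},\qquad |\widetilde p_1|\le e^{2\kappa}.
\end{equation}
Condition on $(s_1,p_1)$ and on the policy's private randomness, so that actions are functions of the state path. For a path up to timestep $h$, let $w_\theta=p_1(\theta)\prod_{j<h}\mc{T}_\theta(s_{j+1}\mid s_j,a_j)$. Let $\widetilde w\ge w$ be the same product with each factor rounded. The path has probability $|w|$. When this is positive, $p_h=w/|w|$ and $q(Z_h)=\widetilde w/|\widetilde w|\ge(|w|/|\widetilde w|)p_h$. Hence
\[
|w|\,\|p_h-q(Z_h)\|\le|w|\big(1-|w|/|\widetilde w|\big)\le|\widetilde w|-|w|.
\]
Summing over paths and applying \eqref{eq:mass} bounds the expectation by $e^{2\kappa H}-1\le4\kappa H=1/(\Lambda^2H)$. \qed

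\subsection{Proof of Proposition~\ref{prop:gibbs}}

Every $\Lambda$-Gibbs kernel satisfies
\begin{align}
|f(p)-f(p')|&\le\Lambda\|p-p'\|,\label{eq:flip}\\
\KL\big(\gamma(\cdot\mid p')\,\|\,\gamma(\cdot\mid p)\big)&\le\tfrac12\Lambda^2\|p-p'\|^2,\label{eq:kl}\\
\textstyle\sum_m\nu(m)\ip{\lambda_m,p}+\bH(\nu)&=f(p)-\KL\big(\nu\,\|\,\gamma(\cdot\mid p)\big)\quad\text{for every distribution }\nu.\label{eq:var}
\end{align}
Indeed, $X_m=\ip{\lambda_m,p-p'}$ has absolute value at most $\Lambda\|p-p'\|$, which gives \eqref{eq:flip}. The divergence in \eqref{eq:kl} equals $\log\bE e^{X_m}-\bE X_m$ for $m\sim\gamma(\cdot\mid p')$, so Hoeffding's lemma applies. Identity \eqref{eq:var} follows by expanding the divergence.

If $\Lambda<2\log(K(H+1))$, then $6K\log(4\Lambda H)>\Lambda$ and any policy meets the claimed bound. Otherwise run Algorithm~\ref{alg:gibbs}. Since $\eta\overline P\le g_h\le K\overline P$,
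\[
\osc(\lambda_m)\le H/\tau+\log(K/\eta)\le\Lambda,
\]
so the output is a $\Lambda$-Gibbs policy. For later use we allow estimates, with error
\[
e_h=\bE\log\frac{P_h(m_h\mid s_h,\theta)}{\widehat P_h(m_h\mid s_h,\theta)}<\infty.
\]
For the present proposition, take $\widehat P_h=P_h$, so that $e_h=0$.

Let $\mc{F}_h$ be generated by $(s_1,p_1,m_1',s_2,\dots,m_{h-1}',s_h)$ in process \eqref{eq:process}. It determines $p_h$, $Z_h$ and $m_h$. The law of $\theta$ given $\mc{F}_h$, or given $(\mc{F}_h,m_h')$, is $p_h$. All of these variables take finitely many values. For $M\in\{m_h,m_h'\}$, define the potential
\[
\Psi_h(M)=\tau^{-1}\bE\,\alpha_M(\theta)+\bH(Z_h\mid s_h,M,\theta).
\]

\paragraph{Step 1: redrawing the plan.}
Fix $h$ and drop it from the notation. Write $q=q(Z)$, and let $f_s$ be the log-normalizer of $\gamma(\cdot\mid s,\cdot)$. With $A=\bH(Z\mid s,\theta)$, the chain rule gives
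\begin{equation}\label{eq:chain}
\Psi(M)-A=\tau^{-1}\bE\,\alpha_M(\theta)-\bH(M\mid s,\theta)+\bH(M\mid s,Z,\theta).
\end{equation}

Consider first the inherited plan $m$. As $g\ge(1-\eta)\widehat P$ and $-\log(1-\eta)\le1/H$,
\[
-\bH(m\mid s,\theta)\le\bE\log g(m\mid s,\theta)+1/H+e.
\]
Also $\bH(m\mid s,Z,\theta)\le\bH(m\mid s,Z)$ and $\bE\lambda_m(\theta)=\bE\ip{\lambda_m,p}$. Therefore
\begin{align*}
\Psi(m)-A&\le\bE\ip{\lambda_m,p}+\bH(m\mid s,Z)+1/H+e\\
&\le\bE\ip{\lambda_m,q}+\bH(m\mid s,Z)+\Lambda\,\bE\|p-q\|+1/H+e\\
&\le\bE f_s(q)+\Lambda\,\bE\|p-q\|+1/H+e\\
&\le\bE f_s(p)+2/H+e.
\end{align*}
The third line applies \eqref{eq:var} conditionally on $(s,Z)$, which determines $q$. The fourth uses \eqref{eq:flip}, Proposition~\ref{prop:tag}(iii) and $\Lambda\ge2$.

Now consider the redrawn plan $m'$. Entropy is at most cross-entropy, so
\[
-\bH(m'\mid s,\theta)\ge\bE\log g(m'\mid s,\theta).
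\]
Further conditioning gives
\[
\bH(m'\mid s,Z,\theta)\ge\bH(m'\mid\mc{F},\theta)=\bE\,\bH\big(\gamma(\cdot\mid s,\psi(p))\big).
\]
Substitute both into \eqref{eq:chain}, then apply \eqref{eq:var} conditionally on $\mc{F}$, followed by \eqref{eq:kl}:
\[
\Psi(m')-A\ge\bE\ip{\lambda_{m'},p}+\bE\,\bH\big(\gamma(\cdot\mid s,\psi(p))\big)\ge\bE f_s(p)-\tfrac12\Lambda^2\sigma^2.
\]
Comparing the bounds for $m$ and $m'$ yields
\begin{equation}\label{eq:redraw}
\Psi_h(m_h')\ge\Psi_h(m_h)-2/H-e_h-\tfrac12\Lambda^2\sigma^2.
\end{equation}

\paragraph{Step 2: the transition.}
For $h<H$,
\begin{align*}
\bH(Z_{h+1}\mid s_{h+1},m_{h+1},\theta)&\ge\bH(Z_{h+1}\mid s_h,m_h',s_{h+1},\theta)\\
&=\bH(Z_h\mid s_h,m_h',s_{h+1},\theta)\\
&=\bH(Z_h\mid s_h,m_h',\theta).
\end{align*}
The first line holds because $m_{h+1}$ is a function of $(m_h',s_{h+1})$. The second is Proposition~\ref{prop:tag}(i). The third holds because $s_{h+1}$ is independent of $Z_h$ given $(s_h,m_h',\theta)$. Combining this with \eqref{eq:alpha},
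\begin{equation}\label{eq:move}
\tau^{-1}\bE\,\mc{R}(s_h,a_h)+\Psi_{h+1}(m_{h+1})\ge\Psi_h(m_h').
\end{equation}

\paragraph{Step 3: summing.}
Initially $\Psi_1(m_1)\ge J_{\mc{M}}/\tau$. By Proposition~\ref{prop:tag}(ii),
\[
\Psi_H(m_H')\le\tau^{-1}\bE\,\mc{R}(s_H,a_H)+K\log(11\Lambda^3H^3).
\]
Adding \eqref{eq:redraw} and \eqref{eq:move} over all timesteps gives
\begin{equation}\label{eq:master}
J(\gamma\circ\psi)\ge J_{\mc{M}}-\frac{2H}{\Lambda}\Big[K\log(11\Lambda^3H^3)+2+\sum_he_h\Big]-\Lambda\sigma^2H^2.
\end{equation}
Since $K\log(64/11)>3$, the bracket is at most $3K\log(4\Lambda H)$ whenever $\sum_he_h\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}

Use the library of all decision trees and put $\ell=\log(H/\delta)>1$. Proposition~\ref{prop:naive} gives the bound $\delta H^2$, which implies the other bound when $H\le96K\ell$.

Otherwise let $\Lambda=\delta^{-1}\sqrt{6K\ell/H}$, so that $4\Lambda H\le H/\delta$. If $\Lambda<1$, then $\delta H^{3/2}\sqrt{K\ell}>H$ and there is nothing to prove. If $\Lambda\ge1$, Proposition~\ref{prop:gibbs} with $\psi=\phi$ gives an abstract policy with loss at most
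\[
6KH\ell/\Lambda+\Lambda\delta^2H^2=2\sqrt6\,\delta H^{3/2}\sqrt{K\ell}.
\]
The value of an abstract policy is affine in each of its finitely many action distributions separately. They can therefore be replaced by point masses, one at a time, without lowering the value. \qed

\subsection{Proof of Proposition~\ref{prop:dither}}

Fix $k$. Let $F_m(y)$ be the formula for $\gamma(m\mid p)$ evaluated at $p(i)=(k_i+y_i)/n$ for $i\le d$ and $p(K)=1-\sum_{i\le d}p(i)$. This defines a probability vector for every $y\in\bR^d$, even when $p$ leaves the simplex. With $\xi_{m,i}=(\lambda_m(i)-\lambda_m(K))/n$,
\[
F_m(y)=\frac{F_m(0)\,e^{\ip{\xi_m,y}}}{1+\sum_{m'}F_{m'}(0)\big(e^{\ip{\xi_{m'},y}}-1\big)},\qquad|\xi_{m,i}|\le\frac1{6d}.
\]
Let
\[
G(t)=e^t\sum_{j\ge0}(e^t-1)^j=\frac{e^t}{2-e^t}=\sum_{l\ge0}G_lt^l.
\]
Its coefficients are nonnegative and its radius of convergence is $\log2$. Expand the denominator of $F_m$ as a geometric series. This shows that each Taylor coefficient of $F_m$ at $0$ is bounded in absolute value by the corresponding coefficient of
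\begin{equation}\label{eq:major}
F_m(0)\,G\Big(\frac{y_1+\dots+y_d}{6d}\Big).
\end{equation}
We will use $1.44<G(1/6)<1.45$ and $G(1/3)<2.31$.

\paragraph{The dithered grid.}
For $I\subseteq[d]$, let $\partial_I$ differentiate once in each coordinate of $I$. Let $u^I$ agree with $u$ on $I$ and vanish elsewhere. Define
\[
\widehat\gamma_u(m\mid k,b)=\sum_{I\subseteq\{i\,:\,b_i=1\}}\partial_IF_m(u^I).
\]
The term $I=\emptyset$ is $F_m(0)$. Every other term sums to zero over $m$, because $\sum_mF_m\equiv1$. So the entries sum to one. They are nonnegative because, by \eqref{eq:major} and $\binom dj\le d^j/j!$,
\[
\sum_{I\ne\emptyset}|\partial_IF_m(u^I)|\le F_m(0)\sum_{j\ge1}\frac{6^{-j}}{j!}G^{(j)}(1/6)=F_m(0)\big(G(1/3)-G(1/6)\big)<F_m(0).
\]
Finally, the fundamental theorem of calculus, applied in each coordinate, gives
\[
F_m(y)=\sum_{I\subseteq[d]}\bE\Big[\partial_IF_m(u^I)\prod_{i\in I}\mathbf 1\{u_i<y_i\}\Big]=\bE\,\widehat\gamma_u(m\mid\phi_u(p)).
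\]

\paragraph{The soft abstraction.}
Write $F_m(y)=\sum_jF_{m,j}\,y^j$, where $j$ ranges over multi-indices, and define
\[
\widehat\gamma(m\mid k,b)=\sum_{|j|\le r}F_{m,j}\prod_{i=1}^d\binom{b_i}{j_i}\Big/\binom{r}{j_i}.
\]
Each product lies in $[0,1]$ and has expectation $y^j$. The entries sum to one as before. By \eqref{eq:major}, they are at least $F_m(0)(2-G(1/6))>0$. The $\ell_1$ distance between their expectation and $F(y)$ is at most
\[
\sum_{l>r}G_l6^{-l}\le2^{-r-1}G(1/3).
\]
The total variation distance is therefore at most $2^{-r}\le\delta/H$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:gibbs} to the library of all decision trees, with $\psi$ the identity and $\Lambda=1/(6\delta)$. The resulting Gibbs policy $\gamma$ has loss at most
\begin{equation}\label{eq:slack}
36K\delta H\log\frac{2H}{3\delta}\le B-29\delta H.
\end{equation}

For (a), replace each kernel at timestep $h$ by the corresponding $\widehat\gamma_{u_h}$. The dither $u_h$ is independent of $\theta$ and of the trajectory up to $s_h$. By Proposition~\ref{prop:dither} and induction on $h$, the trajectory averaged over the dithers has exactly the law it has under $\gamma$. Some dither sequence does at least as well as the average. Its policy can be made deterministic as in the proof of Theorem~\ref{thm:cover}.

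For (b), use the kernels $\widehat\gamma$. The resulting trajectory can be coupled to that of $\gamma$ so that they differ with probability at most $H\cdot\delta/H$. The additional loss is at most $\delta H$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The BAMDP.}
Let $L=\lceil d^{-1}\log_2N\rceil+1$, so that $2^L\le4N^{1/d}$ and $dL-\log_2N\ge d$. Let $v$ range over the $2^{dL}$ centers of the dyadic subcubes of $[0,1]^d$ of side $2^{-L}$. Put $p^v(i)=v_i/d$ for $i\le d$, and give the remaining mass to $K$. The prior $\overline p$ is the average of the $p^v$. The action set is $\{-1,1\}^d$, and actions matter only at timestep 3.
\begin{enumerate}
\item The initial state leads to a state labeled $v$ with probability $2^{-dL}p^v(\theta)/\overline p(\theta)$. Thus $v$ is marginally uniform and the posterior becomes $p^v$.
\item A level $j\in[L]$ is drawn independently, with probability $\omega_j$ proportional to $2^{-(L-j)/2}$. Note that $\omega_j\ge\frac14 2^{-(L-j)/2}$. The next state is $(j,t)$, where $t_i$ is the midpoint of the dyadic interval of length $2^{1-j}$ containing $v_i$. The posterior is unchanged.
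\item From $(j,t)$, action $a$ leads to an absorbing state with reward $1$ with probability
\[
\frac12+\frac14\Big(a_\theta-\frac1d\sum_{i\le d}a_it_i\Big),\qquad\text{where }a_K=0.
\]
Otherwise it leads to an absorbing state with reward $0$. All other rewards are $0$.
\end{enumerate}

\paragraph{Errors are costly.}
Given $v$, the success probability in step 3 is $\frac12+\frac1{4d}\sum_ia_i(v_i-t_i)$. The optimal $a_i$ is the sign of $v_i-t_i$, which encodes the $j$th binary digit of $v_i$. Fix an abstract policy, conditioning on any randomness used in advance to choose it or its abstractions. Let $\rho_{ij}$ be the probability that $a_i$ is wrong given level $j$.

Given $j$, the margin $|v_i-t_i|$ is uniform on the midpoints of $2^{L-j}$ equal subintervals of $[0,2^{-j}]$. Its integral over an event of probability $\rho$ is at least the integral of its quantile function over $[0,\rho]$. The latter is a piecewise linear interpolant of the convex function $2^{-j}\rho^2/2$, so it is at least that function. Consequently
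\begin{equation}\label{eq:losslower}
\text{loss}\ge\frac{H-3}{4d}\sum_{i,j}\omega_j2^{-j}\rho_{ij}^2\ge\frac{H-3}{16}\,2^{-L}Q,\qquad Q=\frac1d\sum_{i,j}2^{(L-j)/2}\rho_{ij}^2.
\end{equation}

\paragraph{Errors are unavoidable.}
Let $Y$ be the abstract epistemic state at timestep 3, and measure entropy in bits. The pair $(v,Y)$ is independent of the level, and $\bH(v\mid Y)\ge dL-\log_2N\ge d$. At level $j$, the agent guesses the $j$th digit of each coordinate from $Y$ and the first $j-1$ digits of all coordinates. The binary entropy function is at most $2\sqrt\rho$. The chain rule and Fano's inequality therefore give $d\le2\sum_{i,j}\sqrt{\rho_{ij}}$. By H\"older's inequality,
\[
\frac12\le\frac1d\sum_{i,j}\sqrt{\rho_{ij}}\le Q^{1/4}\Big(\sum_{l\ge0}2^{-l/6}\Big)^{3/4}\le Q^{1/4}\,10^{3/4}.
\]
Hence $Q\ge1/16000$. Substituting this, $H-3\ge H/4$ and $2^{-L}\ge N^{-1/d}/4$ into \eqref{eq:losslower} completes the proof. \qed

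\subsection{Proof of Proposition~\ref{prop:compute}}

\paragraph{The library.}
We use point-based backups \citep{pineau2006}. Take a $(\delta/H)$-cover with $N_0\le(17H/\delta)^d$ points. Work backward in $h$. For each state $s$ and cover point, add to $\mc{M}_h(s)$ the best plan at that point among those with continuations in the sets $\mc{M}_{h+1}(s')$. For each first action, this maximization separates over $s'$. The whole library costs $O(H|\mc{S}|^2|\mc{A}|KN_0^2)$ operations.

At any posterior, using the plan of a nearest cover point instead of the best backup loses at most $2(\delta/H)(H-h)$. Backward induction gives $J_{\mc{M}}\ge J^\star-\delta H$.

\paragraph{The estimates.}
The triple $(s_h,m_h,\theta)$ ranges over a set of size $W\le|\mc{S}|N_0K$. Let $P$ be its law. Simulate $T=WH$ fresh copies of process \eqref{eq:process} up to timestep $h$, and let $T_x$ count the occurrences of triple $x$. Set $\widehat P(x)=(T_x+1)/(T+W)$, and let $\widehat P_h$ be the induced conditional law of the plan.

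For $P(x)>0$, the binomial count satisfies $\bE[1/(T_x+1)]\le1/((T+1)P(x))$. Condition on the earlier rounds. The chain rule for relative entropy and Jensen's inequality give
\[
\bE e_h\le\bE\KL(P\,\|\,\widehat P)\le\log\sum_xP(x)^2\,\bE\frac1{\widehat P(x)}\le\log\frac{T+W}{T+1}\le\frac1H.
\]
Taking expectations in \eqref{eq:master} shows that the bound of Proposition~\ref{prop:gibbs} holds in expectation. The simulations use $O(|\mc{S}|KH^3N_0)$ steps, each costing $O(KN_0+|\mc{S}|)$ operations.

\paragraph{The policy.}
The library's loss of $\delta H$ fits within the slack in each argument above. We have $\delta H(H-1)+\delta H=\delta H^2$ and $2\sqrt6+1<10$, and \eqref{eq:slack} leaves $29\delta H$.

It remains to tabulate the policy. In Theorem~\ref{thm:cover} we may store the kernels and evaluate them at $\phi(p)$ as needed. For each cell and plan, Leibniz's rule gives the derivatives in $\widehat\gamma_u$ in $2^{O(d)}$ operations. For each $k$ and plan, truncated power series arithmetic gives all entries of $\widehat\gamma$ in $\mathrm{poly}(d)(r+1)^{2d}$ operations. Since $(r+1)^2=O(H/\delta)$, we may store the kernels in this last case too, and evaluate the required row within the stated bound. \qed

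\subsection{Proof of Proposition~\ref{prop:uniform}}

Let $\nu$ be any finitely supported distribution on starting points $(h,x)$. Add states that wait deterministically, without reward, for $h-1$ steps before entering the physical state of $x$. This changes neither $K$ nor $H$ and turns $\nu$ into an initial distribution. The preceding proofs thus give a policy for the original BAMDP whose $\nu$-average loss obeys the relevant bound.

In Theorem~\ref{thm:cover} there are finitely many deterministic abstract policies. For any finite set of starting points, the minimax theorem gives a mixture that obeys the bound at all of them. The set of mixtures is compact, so one mixture works for all starting points.

For Theorem~\ref{thm:main}, we first show that the values of $\Lambda$-Gibbs policies share a Lipschitz constant. Extend the value homogeneously by $W_h(s,w)=|w|V_h^\gamma(s,w/|w|)$, with $W_h(s,0)=0$. Writing $\odot$ for the entrywise product,
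\[
W_h(s,w)=\sum_m\gamma_h(m\mid s,w/|w|)\Big[|w|\mc{R}(s,a(m))+\sum_{s'}W_{h+1}\big(s',w\odot\mc{T}(s'\mid s,a(m))\big)\Big].
\]
Suppose $W_{h+1}$ is $C_{h+1}$-Lipschitz in $\ell_1$. Then the bracket is $(1+C_{h+1})$-Lipschitz, and it lies in $[0,H|w|]$. By \eqref{eq:kl} and Pinsker's inequality, the kernel is $(\Lambda/2)$-Lipschitz in total variation. Also $|w|\,\big\|w/|w|-w'/|w'|\big\|\le|w-w'|$. Hence $C_h\le C_{h+1}+1+\Lambda H/2$.

Since $V_h^\star$ is Lipschitz too, there is a finite net of starting points on which the loss of every such policy is approximated to within $\delta H$. For every distribution on the net, \eqref{eq:slack} gives a Gibbs policy with average loss at most $B-29\delta H$. By the separating hyperplane theorem, some finite mixture has loss at most $B-28\delta H$ at each net point, and so at most $B-27\delta H$ everywhere. Implement each policy in the mixture using Proposition~\ref{prop:dither}. From any starting point, this adds at most $\delta H$. \qed

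\end{document}
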